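# Limits of Newton–Raphson Communications in Distributed Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton–Raphson communications were added to distributed kernel ridge regression (DKRR) so that it could tolerate more machines than averaging does. We ask whether they ever succeed where averaging fails. At a common regularization parameter they do not, whatever the kernel, inputs, partition and regression function. If the iteration converges, the in-sample risk of DKRR was already less than $3+\sqrt5$ times that of kernel ridge regression on the whole data, and this constant is sharp. If DKRR loses a factor $e_0\ge3$ in root mean squared error, then $\ell$ rounds lose a factor of at least $(e_0-3)^{\ell+1}-1$. A similar inequality holds in probability for the generalization error. The iteration can nevertheless give a different kind of gain. For a spline kernel and a critical regularization parameter, one round attains the minimax rate $N^{-8/9}$ for targets on which neither DKRR nor the whole-data estimator can beat $N^{-4/5}$.

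**Keywords:** learning theory, distributed learning, kernel ridge regression, communication, saturation

## 1. Introduction

When $N$ samples are held by $m$ machines, the simplest way to learn from all of them is to run kernel ridge regression (KRR) on each machine and average the results. This estimator, DKRR, attains optimal learning rates if $m$ is moderate (Zhang et al., 2015; Lin et al., 2017; Lin and Cevher, 2020). It loses them if $m$ is too large (Shang and Cheng, 2017).

Lin, Wang and Zhou (2020) proposed to follow the average by $\ell$ Newton–Raphson steps, each using the global gradient and the local Hessians. The result is called DKRR($\ell$). Let $r$ be the regularity exponent and $s$ the capacity exponent. Up to logarithmic factors, they obtained optimal rates in probability when

$$m\lesssim N^{\frac{2r+s-1}{2r+s}\cdot\frac{\ell+1}{\ell+2}},\qquad \ell=0,1,2,\dots\tag{1}$$

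The growth of (1) with $\ell$ has been read as evidence that communications enlarge the admissible number of machines. The strategy has since been carried over to random features, Nyström approximation, sketching and robust gradient descent (Liu et al., 2021; Yin et al., 2021, 2022; Meng et al., 2026).

However, (1) only compares sufficient conditions. Moreover, the simulations of Lin, Wang and Zhou (2020) show that the iteration diverges once $m$ passes a certain value. This suggests a direct question: *is there any problem on which averaging misses the rate of KRR and these communications restore it?*

Our first purpose is to show that there is none. A single number determines both whether the iteration converges and how much averaging can lose. As a result, the iteration converges only when at most a factor $3+\sqrt5$ in risk is left to recover.

Our second purpose is to rule out early stopping of a divergent iteration. We prove that $\ell$ rounds raise any large loss of efficiency to the power $\ell+1$, both in expectation and in a single trial.

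Our last purpose is to exhibit a gain that the iteration can deliver. Although it is designed to approximate KRR, its first iterate can be polynomially more accurate than optimally tuned KRR.

Section 2 recalls the algorithm and explains the mechanism. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 develops the operator inequalities and error decompositions used in the proofs of Section 6. Section 7 shows that the constants are sharp.

## 2. DKRR with Communications

### 2.1 The algorithm

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$ and $\kappa^2=\sup_xK(x,x)$. The sample $D=\{(x_i,y_i)\}_{i=1}^N$ is split into nonempty sets $D_1,\dots,D_m$, with weights $w_j=|D_j|/N$.

We give $\mathbb R^N$ the norm $\|y\|_D^2=N^{-1}\sum_iy_i^2$, and write $y_{(j)}$ for the block of a vector $y$ on machine $j$. Let $Sf=(f(x_i))_{i}$, let $S^T$ be its adjoint, and put $\|f\|_D=\|Sf\|_D$. The operators $S_j,S_j^T$ are defined in the same way from $D_j$. For $\lambda>0$, set

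$$L_D=S^TS,\quad L_j=S_j^TS_j,\quad H=L_D+\lambda I,\quad H_j=L_j+\lambda I,\quad P=\sum_jw_jH_j^{-1}.$$

Then $H=\sum_jw_jH_j$ and $S^Ty=\sum_jw_jS_j^Ty_{(j)}$. KRR, DKRR and DKRR($\ell$) are, respectively,

$$f_D=H^{-1}S^Ty,\qquad \bar f^0=\sum_jw_jH_j^{-1}S_j^Ty_{(j)},\qquad \bar f^\ell=\bar f^{\ell-1}-P(H\bar f^{\ell-1}-S^Ty).\tag{2}$$

Unmarked norms and inner products are those of $\mathcal H_K$, and $\preceq$ is the usual order on self-adjoint operators.

### 2.2 Motivations from the noise-free case

Put $T=PH$. By (2), every round multiplies $\bar f^\ell-f_D$ by $I-T$. Suppose that $y=Sf$ with $f\in\mathcal H_K$. Then $f-f_D=\lambda H^{-1}f$ and $f-\bar f^0=\lambda Pf$, so

$$f-\bar f^0=T(f-f_D),\qquad f-\bar f^\ell=\big[I-(I-T)^{\ell+1}\big](f-f_D).\tag{3}$$

Thus the operator that drives the iteration is also the factor by which averaging inflates the bias. Convergence requires its spectrum to lie below $2$, in which case there is little to repair. On an eigenspace where $T$ is large, each round inflates the bias again. On an eigenspace where $T=2$, one round removes the bias entirely.

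The results below make these three observations rigorous. This takes some work, because noise and misspecification do not obey (3), and because $T$ is not self-adjoint for the norms in which errors are measured.

## 3. Main Results

### 3.1 Convergence of communications and efficiency of averaging

We begin with arbitrary fixed inputs and an arbitrary partition, assuming only $L_D\ne0$. Let

$$y=\eta+\varepsilon,\qquad \eta\in\mathbb R^N,\qquad E\varepsilon=0,\qquad \operatorname{Cov}(\varepsilon)=\sigma^2I,\quad\sigma>0.$$

The mean $\eta$ is unrestricted, so the model may be misspecified and may differ between machines. Write $\mathcal E(f)=E\|Sf-\eta\|_D^2$, and define

$$\theta=\|H^{1/2}PH^{1/2}\|,\qquad \Gamma=\sup_{\eta\in\mathbb R^N}\frac{\mathcal E(\bar f^0)}{\mathcal E(f_D)}.$$

**Theorem 1.** *For every kernel, design, partition and $\lambda>0$, we have $\theta\geq1$ and the following hold.*

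*(a) If $\theta<2$, then $\bar f^\ell\to f_D$ for every $y$. If $\theta\ge2$, the vectors $y$ for which $\bar f^\ell$ converges form a proper subspace of $\mathbb R^N$.*

*(b) With $c(\theta)=\frac\theta2\big(\theta+1+\sqrt{(\theta+1)^2-4}\big)$,*

$$\theta^2\le\Gamma\le c(\theta)<\theta^2+\theta.$$

*In particular,*

$$\Gamma<4\quad\Longrightarrow\quad\text{the iteration converges for every }y\quad\Longrightarrow\quad\Gamma<3+\sqrt5,$$

*and neither constant can be improved.*

Hence convergence of the communications and uniform efficiency of averaging are the same property, up to the gap between $4$ and $3+\sqrt5\approx5.24$.

### 3.2 Lower bounds for DKRR($\ell$) in expectation

Theorem 1 leaves open that a few rounds of a divergent iteration might help for a particular $\eta$. Define

$$e_0^2=\frac{\mathcal E(\bar f^0)}{\mathcal E(f_D)},\qquad e_\ell^2=\frac{E\inf_{k\ge\ell}\|S\bar f^k-\eta\|_D^2}{\mathcal E(f_D)}\quad(\ell\ge1).$$

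The infimum is inside the expectation. A lower bound on $e_\ell$ therefore applies to $\bar f^\ell$ and to every rule that stops after at least $\ell$ rounds, even a rule that knows $\eta$.

**Theorem 2.** *For every kernel, design, partition, $\lambda>0$, $\eta\in\mathbb R^N$ and $\ell\ge1$,*

$$e_\ell\ge(e_0-3)_+^{\ell+1}-1.\tag{4}$$

*The exponent and the leading coefficient are sharp. For every design with $\theta>1$, there is a sequence of means along which $e_0\to\theta$ and $\limsup e_\ell\le(\theta-1)^{\ell+1}+1$.*

If averaging loses a factor $N^a$, then $\ell$ rounds lose a factor of order at least $N^{(\ell+1)a}$. Read in the other direction, (4) gives $e_0\le3+\sqrt{1+e_1}$. Whenever some stopping rule attains the rate of KRR, so does DKRR.

### 3.3 Lower bounds for DKRR($\ell$) in probability

We turn to the setting in which (1) was derived. The sample is drawn independently from a distribution $\rho$ with input marginal $\rho_X$ and regression function $f_\rho$. Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, let $L_Kf=\int K(x,\cdot)f(x)\,d\rho_X$, and put $L_\lambda=L_K+\lambda I$.

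**Assumption 1.** There are $M,\gamma>0$ such that $E[|y-f_\rho(x)|^p\mid x]\le\frac12p!\,\gamma^2M^{p-2}$ for all integers $p\ge2$.

**Assumption 2.** There are $s\in(0,1]$ and $C_0\ge1$ such that $\mathcal N(\lambda):=\operatorname{Tr}(L_KL_\lambda^{-1})\le C_0\lambda^{-s}$ for all $\lambda>0$.

**Assumption 3.** $f_\rho=L_K^rh_\rho$ for some $r\in[\frac12,1]$ and $h_\rho\in L^2_{\rho_X}$.

These follow from the assumptions under which (1) was proved. For $0<\delta<1$, let

$$\Xi=\big(2\|h_\rho\|_\rho+5\gamma\sqrt{C_0}+3M\big)\,N^{-\frac r{2r+s}}\log\frac6\delta,$$

which has the optimal order in $N$ (Caponnetto and De Vito, 2007).

**Theorem 3.** *Under Assumptions 1–3, let $\lambda=N^{-1/(2r+s)}$ and suppose that $N\lambda\ge35\kappa^2\log(96C_0N/\delta)$. Take any partition, which may depend on the inputs but not on the outputs. With confidence $1-\delta$, simultaneously for all $\ell\ge1$,*

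$$1+\frac{\|\bar f^\ell-f_\rho\|_\rho}{\Xi}\ \ge\ \left[\frac12\left(\frac{\|\bar f^0-f_\rho\|_\rho}{\Xi}-1\right)_+\right]^{\ell+1}.$$

There is no restriction on $m$. For each distribution and each sequence of partitions, if DKRR($\ell$) attains the optimal rate in probability, then DKRR does too. This remains true if $\ell$ grows or is chosen from the data.

The dependence of (1) on $\ell$ therefore comes from the analysis and not from the algorithms. The same argument gives a wider range for all $\ell$ at once, including $\ell=0$.

**Corollary 4.** *Under Assumptions 1–3, let $\lambda=N^{-1/(2r+s)}$, and split the sample into $m$ equal parts independently of the data. If*

$$m\le\frac{N^{\frac{2r+s-1}{2r+s}}}{35\kappa^2\log(96C_0N^2/\delta)},$$

*then $\sup_{\ell\ge0}\|\bar f^\ell-f_\rho\|_\rho\le3\Xi$ with confidence $1-\delta$.*

### 3.4 Optimal learning rates beyond saturation

Inequality (4) allows $e_\ell$ to tend to zero while $e_0$ stays bounded. We show that this happens for the periodic version of the first-order spline kernel used in the simulations of Lin, Wang and Zhou (2020).

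Let $\mathcal X=\mathbb R/\mathbb Z$ with uniform $\rho_X$, and let $\|f\|_K^2=\int(f^2+f'^2)$. With $a_k=1+4\pi^2k^2$, the Sobolev norms are $\|f\|_{W^\beta}^2=\sum_{k\in\mathbb Z}a_k^\beta|\hat f(k)|^2$. Assume that $\operatorname{Var}(y\mid x)=\sigma^2$ and that the partition is fixed in advance.

**Theorem 5.** *(a) For every $n\ge4$ there is $\lambda_n\in[\frac1{16n^2},\frac2{n^2}]$, depending only on $n$, with the following property. If $m\ge n^3$ machines hold $n$ samples each and $\lambda=\lambda_n$, then for $2\le\beta\le4$,*

$$E\|\bar f^1-f_\rho\|_\rho^2\le C\big(\|f_\rho\|_{W^\beta}^2+\sigma^2\big)\big(n^{-2\beta}+m^{-1}\big),$$

*where $C$ is an absolute constant. For $m\asymp n^{2\beta}$, this is of order $N^{-2\beta/(2\beta+1)}$.*

*(b) For every $\lambda>0$ and every partition, including $m=1$,*

$$E\|\bar f^0-f_\rho\|_\rho^2\ge\tfrac1{26}\min\Big\{\Big(\int f_\rho\Big)^2,\sigma^2\Big\}N^{-4/5}.$$

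The rate in (a) is minimax optimal over balls of $W^\beta$ (see Tsybakov, 2009). For $f_\rho\in W^4$ with nonzero mean, one round of the unmodified algorithm attains $N^{-8/9}$, while KRR and DKRR cannot beat $N^{-4/5}$.

The parameter $\lambda_n$ has a simple meaning. It is a value at which a local machine, fitting the constant function, has exactly twice the mean bias that it would have with infinitely many samples. This is the case $T=2$ of (3).

## 4. Related Work and Discussions

For quadratic losses, the iteration (2) is DANE with unit step and no proximal term (Shamir et al., 2014), and it coincides with GIANT (Wang, Roosta-Khorasani, Xu and Mahoney, 2018). The error recursion, and its description through the arithmetic and harmonic means of the local Hessians, come from these papers. The discrepancy between the two means is known as inversion bias. Dereziński and Mahoney (2019), Dereziński et al. (2020) and Zhang and Pilanci (2023) design corrections for it, whereas Theorem 5 uses it to cancel the regularization bias.

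The closest results on averaging are those of Dobriban and Sheng (2021) and Wang, Gittens and Mahoney (2018). The former express the efficiency of averaged least squares in a well-specified linear model through traces involving the local and global Gram matrices. The latter bound the bias and variance of averaged ridge regression when each local Hessian is close to the global one. Theorem 1 needs neither hypothesis, is two-sided, and links the efficiency to the convergence of the iteration.

We know of no earlier inequality like Theorems 2 and 3, which bound the error of the iterates from below by that of the average on each individual problem. The lower bounds of Arjevani and Shamir (2015) concern optimization error on worst-case objectives.

Since the kernel in Theorems 1 and 2 is arbitrary, they also cover the iteration (2) run with random features or Nyström centers (Liu et al., 2021; Yin et al., 2021). The features or centers must be shared by the machines and chosen without using the outputs. The theorems do not cover the gradient descent variant of Meng et al. (2026).

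The scope of the negative answer should be kept in mind.

- The estimators in (2) are compared at the same $\lambda$, and errors are measured from the regression function. If errors are measured from the best approximation within a misspecified model, the comparison is a different one.
- Constant-factor gains are possible. Lin, Wang and Zhou (2020) report that communications increase the number of machines for which the error stays within $5\%$ of that of KRR. This is compatible with Theorem 1.
- Other communication schemes can help. With a step size $\tau\le1$, the iteration converges for all $y$ exactly when $\theta<2/\tau$. By Theorem 1, a convergent iteration that repairs a loss $\Gamma$ must use a step of order at most $\Gamma^{-1/2}$, and a step of that order suffices.

The saturation of KRR was proved by Li et al. (2023), and Theorem 5(b) is an elementary version for DKRR on the circle. Known remedies, such as bias correction (Guo et al., 2017) and boosting (Lin et al., 2019), change the estimator being computed. In Theorem 5, the fixed point of the iteration is still KRR.

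Two classical ideas enter our proofs. One is the interpolation inequality for powers of a positive operator (Engl et al., 1996). The other, in Appendix A, is to view a local Hessian as a Schrödinger operator. There we use the diamagnetic inequality and the landscape function of Filoche and Mayboroda (2012), which we estimate by Moser's device of testing an equation against a power of its solution.

## 5. Operator Inequalities and Error Decomposition

### 5.1 Comparison of operators

Define

$$U=H^{1/2}PH^{1/2}-I,\qquad A=L_DH^{-1},\qquad Y=U(I+U)^{-1},$$

$$z_\ell=H^{1/2}(\bar f^\ell-f_D),\qquad Wy=H^{1/2}\sum_jw_j(H_j^{-1}-H^{-1})S_j^Ty_{(j)}.$$

Note that $0\preceq A\preceq I$ and $\|H^{-1/2}z\|_D^2=\langle z,Az\rangle$. By (2),

$$z_0=Wy,\qquad z_\ell=(-U)^\ell z_0.\tag{5}$$

**Lemma 6.** *The operator $U$ is positive semidefinite and of finite rank, with $\|U\|=\theta-1$. Moreover,*

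$$Y\preceq A,\qquad WW^*\preceq U,\qquad WS=-\lambda UH^{-1/2},$$

*and $W$ and $U$ have the same range.*

**Proof.** Put $G_j=H_j^{-1}-H^{-1}$. Since $\sum_jw_jH_j=H$,

$$\sum_jw_jG_jH_j=0,\qquad \sum_jw_jG_jH_jG_j=P-H^{-1}.\tag{6}$$

The second identity and $L_j\preceq H_j$ give

$$0\preceq WW^*=H^{1/2}\Big(\sum_jw_jG_jL_jG_j\Big)H^{1/2}\preceq U.$$

The first identity and $L_j=H_j-\lambda I$ give $WS=-\lambda H^{1/2}(P-H^{-1})=-\lambda UH^{-1/2}$. These two relations yield the two inclusions between the ranges.

Finally, $P\preceq\lambda^{-1}I$ gives $I+U\preceq H/\lambda$. Inverting, we get $I-Y\succeq\lambda H^{-1}=I-A$. Since $A$ has finite rank, so do $Y$ and $U$. $\square$

The inequality $Y\preceq A$ says that directions which the iteration expands are always visible in the empirical norm. For random inputs we also need a standard concentration estimate, proved in Appendix A.

**Lemma 7.** *Let $\hat L$ be the empirical operator of $n$ independent inputs. With probability at least $1-8(1+\mathcal N(\lambda))e^{-n\lambda/(35\kappa^2)}$,*

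$$\tfrac34L_\lambda\preceq\hat L+\lambda I\preceq\tfrac54L_\lambda.\tag{7}$$

### 5.2 Error decomposition in expectation

Let $f^\diamond=H^{-1}S^T\eta$, and let $g=\eta-Sf^\diamond$ be the bias vector of KRR. Then

$$\mathcal E(f_D)=b^2+v,\qquad b=\|g\|_D,\qquad v=\frac{\sigma^2}N\operatorname{Tr}A^2.$$

Write $z_0=\zeta+\xi$ with $\zeta=W\eta$ and $\xi=W\varepsilon$. By Lemma 6,

$$\operatorname{Cov}(\xi)=\frac{\sigma^2}NWW^*\preceq\frac{\sigma^2}NU.\tag{8}$$

**Proposition 8.** *Let $p=H^{-1/2}S^Tg$. There is $q\in\mathcal H_K$ such that*

$$\zeta=Wg-Up=U^{1/2}q-Up,\qquad \|p\|^2+\|q\|^2\le b^2.$$

**Proof.** We have $\lambda f^\diamond=S^Tg$. Hence Lemma 6 gives $\zeta=Wg+WSf^\diamond=Wg-Up$. Choose $h$ with $Wg=Uh$, and put

$$q=U^{1/2}h,\qquad f_j=H^{-1/2}p+G_jH^{1/2}h.$$

By (6),

$$\sum_jw_j\|f_j\|_{D_j}^2\le\sum_jw_j\langle f_j,H_jf_j\rangle=\|p\|^2+\|q\|^2.$$

On the other hand,

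$$\sum_jw_j\langle S_jf_j,g_{(j)}\rangle_{D_j}=\|p\|^2+\langle h,Wg\rangle=\|p\|^2+\|q\|^2.$$

By the Cauchy–Schwarz inequality, the last sum is at most $b(\|p\|^2+\|q\|^2)^{1/2}$. $\square$

Let $u_i$ be the nonzero eigenvalues of $U$. In the rest of this section, a subscript $i$ on a vector denotes its coordinate in a corresponding orthonormal system of eigenvectors. The vectors $\zeta$, $\xi$ and $z_\ell$ lie in the span of that system.

**Proposition 9.** *There are weights $\alpha_i,\alpha_i'\ge0$ with $\sum_i\alpha_i\le b^2$ and $\sum_i\alpha_i'\le v$ such that*

$$E\|\bar f^0-f_D\|_D^2\le2v+\sum_i\big[\alpha_i(u_i+u_i^2)+\alpha_i'u_i\big],\tag{9}$$

$$E\inf_{k\ge\ell}\|\bar f^k-f_D\|_D^2\ge\sum_{u_i\ge1}\big[\alpha_iu_i^{2\ell+2}+\alpha_i'u_i^{\ell+1}\big].\tag{10}$$

**Proof.** Set

$$\alpha_i=\frac{\zeta_i^2}{u_i+u_i^2},\qquad \alpha_i'=\frac{u_i\,E\xi_i^2}{(1+u_i)^2}.$$

Proposition 8 gives $\alpha_i\le p_i^2+q_i^2$, so $\sum_i\alpha_i\le b^2$. From $0\preceq Y\preceq A$ we get $\operatorname{Tr}Y^2\le\operatorname{Tr}AY\le\operatorname{Tr}A^2$. Together with (8), this gives $\sum_i\alpha'_i\le\frac{\sigma^2}N\operatorname{Tr}Y^2\le v$.

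To prove (9), write

$$E\|\bar f^0-f_D\|_D^2=\langle\zeta,A\zeta\rangle+E\langle\xi,Y\xi\rangle+E\langle\xi,(A-Y)\xi\rangle.$$

The first term is at most $\sum_i\alpha_i(u_i+u_i^2)$. The second equals $\sum_i\alpha_i'(1+u_i)\le v+\sum_i\alpha_i'u_i$. By (8), the third is at most $\frac{\sigma^2}N\operatorname{Tr}[(A-Y)U]$. Now $U=Y+UY$, $UY\succeq0$ and $(I-Y)U=Y$, so

$$\operatorname{Tr}[(A-Y)U]\le\operatorname{Tr}[(A-Y)Y]+\operatorname{Tr}[(I-Y)UY]=\operatorname{Tr}AY\le\operatorname{Tr}A^2.$$

The third term is therefore at most $v$.

To prove (10), use (5) and $A\succeq Y$. For every $k\ge\ell$ and every realization of the noise,

$$\|\bar f^k-f_D\|_D^2\ge\langle z_k,Yz_k\rangle\ge\sum_{u_i\ge1}\frac{u_i^{2\ell+1}}{1+u_i}(\zeta_i+\xi_i)^2.$$

The right side does not depend on $k$. Its expectation is $\sum_{u_i\ge1}[\alpha_iu_i^{2\ell+2}+\alpha_i'u_i^{2\ell}(1+u_i)]$, which is at least the right side of (10). $\square$

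### 5.3 Error decomposition in probability

Define $\bar U=\max(U,I)$ by functional calculus, and let $a=\|\bar U^{-1}z_0\|$.

**Proposition 10.** *If $L_D$ satisfies (7), then for every $\ell\ge1$,*

$$\|\bar f^0-f_D\|_\rho\le\tfrac2{\sqrt3}\,a^{\frac\ell{\ell+1}}\big(3a^2+6\|\bar f^\ell-f_D\|_\rho^2\big)^{\frac1{2\ell+2}}.$$

**Proof.** By (7), $L_K\preceq\frac43H$ and $L_K\succeq L_D-\frac14L_\lambda\succeq L_D-\frac13H$. The first inequality gives $\|\bar f^0-f_D\|_\rho\le\frac2{\sqrt3}\|z_0\|$. The second, with $A\succeq Y$, gives

$$\|\bar f^\ell-f_D\|_\rho^2\ge\langle z_\ell,(Y-\tfrac13I)z_\ell\rangle\ge\frac16\sum_{u_i\ge1}u_i^{2\ell}z_{0,i}^2-\frac13\sum_{u_i<1}z_{0,i}^2.$$

Since $\sum_{u_i<1}z_{0,i}^2\le a^2$, we obtain $\|\bar U^\ell z_0\|^2\le3a^2+6\|\bar f^\ell-f_D\|_\rho^2$. Hölder's inequality gives $\|z_0\|\le a^{\ell/(\ell+1)}\|\bar U^\ell z_0\|^{1/(\ell+1)}$, which completes the proof. $\square$

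### 5.4 The averaged local inverse on the circle

In the setting of Section 3.4, extend all operators to complex functions and put $\chi_k(x)=e^{2\pi\mathrm ikx}$, so that $L_K\chi_k=\chi_k/a_k$. Let $|D_1|=n$. The operator $E[H_1^{-1}L_K]$ commutes with translations, so $E[H_1^{-1}L_K]\chi_k=\mu_k\chi_k$ for some numbers $\mu_k$. The next lemma is proved in Appendix A.

**Lemma 11.** *(i) For all $n\ge1$ and $k\in\mathbb Z$, we have $0\le\mu_k\le\mu_0$ and $\lambda a_k\mu_k\le1$.*

*(ii) If $n\ge4$, then $\dfrac1{8n^2\lambda}\le\mu_0\le\dfrac32+\dfrac1{2n^2\lambda}$.*

*(iii) If $n\ge4$ and $\lambda\ge1/(16n^2)$, then, with an absolute constant $C$,*

$$\mu_0-\mu_k\le C\lambda a_k,\qquad E\|L_\lambda^{1/2}H_1^{-1}L_\lambda^{1/2}\|^6\le Cn.$$

## 6. Proofs

### 6.1 Convergence of communications and efficiency of averaging

**Proof of Theorem 1.** By (5), the iterates converge exactly when $Wy$ is orthogonal to all eigenvectors of $U$ with eigenvalue at least $1$, and then their limit is $f_D$. Since $W$ and $U$ have the same range, (a) follows.

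*Bias of DKRR.* Its bias vector is $g-SH^{-1/2}\zeta$. By Proposition 8,

$$\begin{aligned}\|g-SH^{-1/2}\zeta\|_D^2&\le b^2-2\langle p,\zeta\rangle+\|\zeta\|^2\\&=b^2-\|p\|^2+\|(I+U)p-U^{1/2}q\|^2\\&\le\big(b^2-\|p\|^2-\|q\|^2\big)+\big(\theta\|p\|+\sqrt{\theta-1}\,\|q\|\big)^2+\|q\|^2.\end{aligned}$$

Consider the matrix

$$J_\theta=\begin{pmatrix}\theta&\sqrt{\theta-1}\\0&1\end{pmatrix}.$$

Its Gram matrix has trace $\theta^2+\theta$ and determinant $\theta^2$, so $\|J_\theta\|^2=c(\theta)\ge1$. Hence the squared bias is at most $c(\theta)b^2$.

*Variance of DKRR.* We have $\sum_jw_jH_j^{-2}\succeq P^2$ and $I-\lambda P\preceq I-\lambda H^{-1}=A$. Therefore

$$\sum_jw_jH_j^{-1}L_jH_j^{-1}=P-\lambda\sum_jw_jH_j^{-2}\preceq P-\lambda P^2\preceq P^{1/2}AP^{1/2}.$$

The variance is thus at most

$$\frac{\sigma^2}N\operatorname{Tr}\big(P^{1/2}L_DP^{1/2}A\big)\le\frac{\sigma^2}N\|L_D^{1/2}PL_D^{1/2}\|_{HS}\|A\|_{HS}\le\theta v.$$

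The last step uses $0\preceq L_D^{1/2}PL_D^{1/2}\preceq\theta A$. Since $\theta\le c(\theta)$, we conclude that $\Gamma\le c(\theta)$.

*Lower bound.* If $\theta=1$, then $W=0$ and $\Gamma=1$. Otherwise take a unit vector $\phi$ with $U\phi=(\theta-1)\phi$, and let $\eta=t\lambda^{-1}SH^{1/2}\phi$ with $t>0$. Then $g=tSH^{-1/2}\phi$, which is nonzero because $\langle\phi,A\phi\rangle\ge\langle\phi,Y\phi\rangle>0$. By (3), the bias vector of $\bar f^k$ is

$$\big(1-(1-\theta)^{k+1}\big)g.\tag{11}$$

Variances do not depend on $t$. Taking $k=0$ and $t\to\infty$ gives $\Gamma\ge\theta^2$.

The two implications follow because $c$ is strictly increasing and $c(2)=3+\sqrt5$. Their sharpness is shown in Section 7. $\square$

### 6.2 Lower bounds in expectation

**Proof of Theorem 2.** Let $R=b^2+v$, and define $X\geq0$ by

$$X^2=\frac1R\sum_{u_i\ge1}\big(\alpha_iu_i^2+\alpha_i'u_i\big).$$

In (9), the terms with $u_i<1$ contribute at most $2b^2+v$. Also $\sum_{u_i\ge1}\alpha_iu_i\le RX$ by the Cauchy–Schwarz inequality. Thus

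$$E\|\bar f^0-f_D\|_D^2\le R(3+X+X^2)\le R(X+2)^2,$$

and the triangle inequality gives $e_0\le X+3$.

The weights $\alpha_i/R$ and $\alpha_i'/R$ have total mass at most one. Jensen's inequality, (10) and the triangle inequality yield

$$X^{2\ell+2}\le\frac1R\,E\inf_{k\ge\ell}\|\bar f^k-f_D\|_D^2\le(1+e_\ell)^2.$$

This proves (4). Sharpness follows from (11) as $t\to\infty$. $\square$

### 6.3 Lower bounds in probability

We use the Bernstein inequality of Pinelis and Sakhanenko (1986). Let $X_i$ be independent centered random vectors in a Hilbert space with $\sum_iE\|X_i\|^p\le\frac12p!\,V\Lambda^{p-2}$ for all integers $p\ge2$. Then $\|\sum_iX_i\|\le\sqrt{2Vt}+2\Lambda t$ with probability at least $1-2e^{-t}$.

**Proof of Theorem 3.** Put $t=\log(6/\delta)\geq1$. By Lemma 7 and the condition on $N\lambda$, the operator $L_D$ satisfies (7) except with probability $\delta/6$.

The quantity $\operatorname{Tr}(L_DL_\lambda^{-1})$ is an average of $N$ independent variables in $[0,\kappa^2/\lambda]$ with mean $\mathcal N(\lambda)$. Apply Markov's inequality to the exponential of their rescaled sum, using $e^x\le1+2x$ on $[0,1]$. Except with probability $\delta/6$, the average is at most $2\mathcal N(\lambda)+\kappa^2t/(N\lambda)$. On both events,

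$$\operatorname{Tr}A\le\tfrac43\big(2\mathcal N(\lambda)+1\big)\le4C_0\lambda^{-s}=4C_0N\lambda^{2r}.$$

Let $\varepsilon=y-Sf_\rho$ and $\omega=\lambda H^{-1/2}f_\rho$. Assumption 3 and (7) give $\|\omega\|\le\frac2{\sqrt3}\lambda^r\|h_\rho\|_\rho$. With $B_1=H^{-1/2}S^T$ and $B_2=\bar U^{-1}W$, Lemma 6 gives

$$H^{1/2}(f_D-f_\rho)=B_1\varepsilon-\omega,\qquad \bar U^{-1}z_0=B_2\varepsilon-\bar U^{-1}U\omega.$$

We have $B_1B_1^*=A$ and $B_2B_2^*\preceq U\bar U^{-2}\preceq2Y\preceq2A$. Both $B_1$ and $B_2$ have norm at most one.

Let $B$ be either operator, and let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^N$. Then

$$\|B\mathbf e_i\|\le N^{-1/2}\le\lambda^r,\qquad \sum_i\|B\mathbf e_i\|^2=\frac{\operatorname{Tr}BB^*}N\le8C_0\lambda^{2r}.$$

Conditionally on the inputs, apply the Bernstein inequality to $X_i=\varepsilon_iB\mathbf e_i$. Except with probability $4\delta/6$, both operators satisfy $\|B\varepsilon\|\le(4\gamma\sqrt{C_0}+2M)\lambda^rt$. Since $\|\bar U^{-1}U\|\le1$ and $L_K\preceq\frac43H$, we obtain, with confidence $1-\delta$,

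$$a\le\Xi,\qquad\|f_D-f_\rho\|_\rho\le\Xi.\tag{12}$$

Write $Z_\ell=\|\bar f^\ell-f_\rho\|_\rho/\Xi$. For every $\ell\ge1$, Proposition 10 and (12) give

$$Z_0\le1+\tfrac2{\sqrt3}\big(9(1+Z_\ell)^2\big)^{\frac1{2\ell+2}}\le1+2(1+Z_\ell)^{\frac1{\ell+1}}.$$

Rearranging proves the theorem. $\square$

**Proof of Corollary 4.** By Lemma 7 and a union bound, all the $L_j$ satisfy (7) except with probability $\delta/6$. Their average $L_D$ then does too. Using this event in place of the first event above, we again obtain (12) with confidence $1-\delta$.

In addition, $H\preceq\frac53H_j$ for all $j$, so $\|U\|\le\frac23$ and $\bar U=I$. Hence $\|\bar f^\ell-f_D\|_\rho\le\frac2{\sqrt3}(\frac23)^\ell\,\Xi$ for all $\ell\ge0$, and the claim follows from (12). $\square$

### 6.4 Optimal learning rates beyond saturation

**Proof of Theorem 5(a).** The function $\lambda\mapsto(1+\lambda)\mu_0$ is continuous. By Lemma 11(ii), it exceeds $2$ at $1/(16n^2)$ and is at most $\frac98\cdot\frac74<2$ at $2/n^2$. Choose $\lambda=\lambda_n$ between these values with

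$$(1+\lambda)\mu_0=2.$$

In this proof, operator norms refer to the Hilbert norm $\|f\|_\lambda=\|L_\lambda^{1/2}f\|_K\ge\|f\|_\rho$. Put

$$T_j=H_j^{-1}L_\lambda,\qquad F_j=L_\lambda^{-1}(L_j-L_K),\qquad T_\infty=ET_1,$$

and let $\bar T,\bar F$ be the averages over $j$. Then $T=PH=\bar T(I+\bar F)$. With $h=\lambda L_\lambda^{-1}f_\rho$ and $\varepsilon=y-Sf_\rho$, (2) gives

$$f_\rho-\bar f^1=(2I-T)\bar Th-(I-T)\nu-PS^T\varepsilon,\qquad \nu=\frac1m\sum_jH_j^{-1}S_j^T\varepsilon_{(j)}.\tag{13}$$

*Step 1: cancellation of the bias.* We have $T_\infty\chi_k=t_k\chi_k$ with $t_k=(1+\lambda a_k)\mu_k$. By Lemma 11, $0\le t_k\le3$ and

$$|t_k-2|=\big|(1+\lambda)(\mu_k-\mu_0)+\lambda(a_k-1)\mu_k\big|\le C\lambda a_k.$$

Consequently, for $2\le\beta\le4$,

$$\|(2I-T_\infty)T_\infty h\|_\lambda^2\le C\sum_k\min\{1,\lambda a_k\}^2\frac{(\lambda a_k)^2}{1+\lambda a_k}|\hat f_\rho(k)|^2\le C\lambda^\beta\|f_\rho\|_{W^\beta}^2.$$

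Since $\lambda\le2/n^2$, this is at most $Cn^{-2\beta}\|f_\rho\|_{W^\beta}^2$.

*Step 2: fluctuation of the operators.* Let $k_x=L_\lambda^{-1}K(x,\cdot)$. For every $x$,

$$\|k_x\|_\lambda^2=\sum_k\frac1{1+\lambda a_k}=\mathcal N(\lambda)\le1+\frac1{2\sqrt\lambda}\le3n.$$

The operator $L_\lambda^{-1}L_j$ is an average of the rank-one operators $\langle\cdot,k_x\rangle_\lambda k_x$, and its mean is $L_\lambda^{-1}L_K$. Thus $EF_j=0$ and $\|F_j\|_{HS}\le6n$. Since $T_j-I=-T_jF_j$, Lemma 11(iii) gives $E\|T_j-I\|_{HS}^6\le Cn^7$.

For independent identically distributed vectors in a Hilbert space, the Marcinkiewicz–Zygmund inequality gives $E\|m^{-1}\sum_j(X_j-EX_j)\|^6\le Cm^{-3}E\|X_1\|^6$. Hence $\Delta=\|\bar T-T_\infty\|+\|\bar F\|$ satisfies

$$E\Delta^6\le Cn^7m^{-3}\le C.$$

Because $\|T_\infty\|\le3$, we have $\|(2I-T)\bar T-(2I-T_\infty)T_\infty\|\le C\Delta(1+\Delta)^2$. Also $\|h\|_\lambda\le\lambda\|f_\rho\|_{W^2}$. By Hölder's inequality,

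$$E\big\|\big[(2I-T)\bar T-(2I-T_\infty)T_\infty\big]h\big\|_\lambda^2\le C\,\frac{n^{7/3}}m\,\lambda^2\|f_\rho\|_{W^2}^2\le\frac Cm\|f_\rho\|_{W^\beta}^2.$$

*Step 3: noise.* Let $E_\varepsilon$ denote expectation given the inputs. We use three facts, with the order taken in $\mathcal H_K$:

$$H_j^{-1}L_jH_j^{-1}\preceq H_j^{-1},\qquad \lambda\operatorname{Tr}(H_j^{-1}L_jH_j^{-1})\le n,\qquad P\preceq\|\bar T\|L_\lambda^{-1}.$$

They give

$$E_\varepsilon\|\nu\|_\lambda^2=\frac{\sigma^2}{Nm}\sum_j\operatorname{Tr}\big(L_\lambda H_j^{-1}L_jH_j^{-1}\big)\le\frac{\sigma^2}N\big(\|\bar T\|\mathcal N(\lambda)+n\big).$$

Moreover, $PS^T\varepsilon=\bar T\,N^{-1}\sum_i\varepsilon_ik_{x_i}$, so $E_\varepsilon\|PS^T\varepsilon\|_\lambda^2\le\|\bar T\|^2\sigma^2\mathcal N(\lambda)/N$. The last two terms of (13) therefore have mean square at most

$$C\sigma^2\,\frac nN\,E(1+\Delta)^5\le\frac{C\sigma^2}m.$$

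Combining the three steps proves (a). $\square$

**Proof of Theorem 5(b).** Define $b_k$ by $E[\lambda P]\chi_k=b_k\chi_k$. Applying Lemma 11(i) on each machine gives $0\le b_k\le a_kb_0$. The bias of $\bar f^0$ has mean $-b_0\int f_\rho$.

Write the $k$-th Fourier coefficient of $\bar f^0$ as $\sum_ic_{ik}y_i$, where the $c_{ik}$ depend only on the inputs. Then $E\sum_ic_{ik}\chi_k(x_i)=1-b_k$, so the Cauchy–Schwarz inequality gives $E\sum_i|c_{ik}|^2\ge(1-b_k)^2/N$. Thus

$$E\|\bar f^0-f_\rho\|_\rho^2\ge b_0^2\Big(\int f_\rho\Big)^2+\frac{\sigma^2}N\sum_k(1-b_k)^2.$$

If $b_0\ge N^{-2/5}/4$, the first term gives the claim. Otherwise $b_k\le\frac12$ whenever $|k|\le N^{1/5}/(2\pi)$. There are at least $N^{1/5}/(2\pi)$ such integers $k$, so the second term is at least $\sigma^2N^{-4/5}/(8\pi)$. $\square$

## 7. Examples

Two exact computations show that both bounds in Theorem 1(b) are sharp. In each, $K(x,x')=xx'$, and two machines hold one point each.

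**Example 1: the constant $4$.** Let $x_1=1$ and $x_2=0$. Then

$$\theta=\frac{(1+2\lambda)^2}{4\lambda(1+\lambda)},$$

which takes every value in $(1,\infty)$. At $x_1$, KRR predicts $y_1/(1+2\lambda)$ and DKRR predicts $y_1/(2+2\lambda)$. At $x_2$, both predict zero.

So DKRR has the smaller variance, and its bias vector is $(\theta g_1,g_2)$. Hence $\Gamma=\theta^2$. For $\theta=2$ we have $\Gamma=4$, and the iteration fails to converge whenever $y_1\neq0$.

**Example 2: the constant $3+\sqrt5$.** Let $x_1,x_2>0$ be distinct. Put $\mathbf x=(x_1,x_2)^T$ and $\tilde{\mathbf x}=(1/x_1,1/x_2)^T$, and let $|\cdot|$ be the Euclidean norm. As $\lambda\to0$, $\theta$ tends to $\theta_0=|\mathbf x|^2|\tilde{\mathbf x}|^2/4$, which can be any number greater than $1$.

The vector $g=\lambda(SS^T+\lambda I)^{-1}\eta$ ranges over all of $\mathbb R^2$. By Proposition 8, the bias vector of DKRR is $B_\lambda g$ for a matrix $B_\lambda$ that satisfies

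$$\lim_{\lambda\to0}B_\lambda=I-\tfrac12\,\mathbf x\big(\tilde{\mathbf x}-\tfrac12|\tilde{\mathbf x}|^2\mathbf x\big)^T.$$

Since $\mathbf x^T\tilde{\mathbf x}=2$, this limit equals $J_{\theta_0}$ in a suitable orthonormal basis whose first vector is $\mathbf x/|\mathbf x|$. Therefore $\Gamma\ge\|B_\lambda\|^2\to c(\theta_0)$.

Now let $x_1/x_2$ increase to $1+\sqrt2$, so that $\theta_0$ increases to $2$, and take $\lambda$ small enough at each stage. This gives convergent iterations for which $\Gamma$ is arbitrarily close to $3+\sqrt5$.

## Appendix A: Proofs of Lemmas in Section 5

**Proof of Lemma 7.** We use the Bernstein inequality for operators (Minsker, 2017), in the form given by Dicker et al. (2017). Let $\xi_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|\xi_i\|\le R$, $\|\sum_iE\xi_i^2\|\le V$ and $\operatorname{Tr}\sum_iE\xi_i^2\le Vd$. Then, for $t\ge\sqrt V+R/3$,

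$$\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge t\Big)\le8d\exp\Big(-\frac{t^2}{2(V+Rt/3)}\Big).$$

Let $\xi_i$ be the centered version of $L_\lambda^{-1/2}(K_{x_i}\otimes K_{x_i})L_\lambda^{-1/2}$, where $K_x=K(x,\cdot)$. Then $\|\xi_i\|\le\kappa^2/\lambda$ and $E\xi_i^2\preceq(\kappa^2/\lambda)L_KL_\lambda^{-1}$. Take $R=\kappa^2/\lambda$, $V=nR$, $d=1+\mathcal N(\lambda)$ and $t=n/4$.

If $n\lambda\ge35\kappa^2$, the condition on $t$ holds and the exponent is $-3n\lambda/(104\kappa^2)\le-n\lambda/(35\kappa^2)$. Otherwise the lemma is trivial. $\square$

**Proof of Lemma 11.** Let

$$Q(f)=\langle f,H_1f\rangle=\frac1n\sum_{i=1}^n|f(x_i)|^2+\lambda\int\big(|f|^2+|f'|^2\big).$$

Completing the square gives

$$\mu_k=E\max_f\Big\{2\operatorname{Re}\int f\,\overline{\chi_k}-Q(f)\Big\}.\tag{14}$$

(i) Since $Q(|f|)\le Q(f)$, formula (14) gives $0\le\mu_k\le\mu_0$. The bound $\lambda a_k\mu_k\le1$ follows from $\lambda H_1^{-1}\preceq I$.

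For (ii) and (iii), list the inputs cyclically, starting from the first sample. Let $I_i=[x_i,x_{i+1}]$ have length $d_i$. The vector $(d_i)$ is uniform on the simplex, so

$$Ed_i^p=\frac{p!\,(n-1)!}{(n+p-1)!}\le\frac{p!}{n^p},\qquad E(d_{i-1}+d_i)^2=\frac6{n(n+1)}.$$

(ii) Let $\varphi(x)=\frac12(x-x_i)(x_{i+1}-x)$ on $I_i$. Then

$$\int\varphi=\int\varphi'^2=\Sigma:=\frac1{12}\sum_id_i^3,\qquad E\Sigma=\frac1{2(n+1)(n+2)}.$$

As $0\le\varphi\le1$ and $\varphi$ vanishes at the inputs, $Q(\varphi)\le2\lambda\Sigma$. Taking $f=\varphi/(2\lambda)$ in (14) gives $\mu_0\ge E\Sigma/(2\lambda)\ge1/(8n^2\lambda)$.

For the upper bound, integration by parts gives

$$\int f=\sum_i\frac{d_{i-1}+d_i}2f(x_i)+\int\varphi'f'.$$

By the Cauchy–Schwarz inequality,

$$\Big|\int f\Big|^2\le\Big(\frac n4\sum_i(d_{i-1}+d_i)^2+\frac\Sigma\lambda\Big)Q(f).$$

The maximum in (14) for $k=0$ is therefore at most the bracket, whose expectation is at most $\frac32+\frac1{2n^2\lambda}$.

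(iii) Put $Q_i(f)=\frac1n|f(x_i)|^2+\lambda\int_{I_i}|f'|^2$, so that $\sum_iQ_i(f)\le Q(f)$. By the Cauchy–Schwarz inequality,

$$|f(x)|^2\le(n+d_i/\lambda)\,Q_i(f),\qquad x\in I_i.\tag{15}$$

It follows that

$$\|L_\lambda^{1/2}H_1^{-1}L_\lambda^{1/2}\|=\sup_{f\neq0}\frac{\|f\|_\rho^2+\lambda\|f\|_K^2}{Q(f)}\le1+\max_id_i(n+d_i/\lambda).$$

When $\lambda\ge1/(16n^2)$, each of the $n$ terms in the maximum has a bounded sixth moment. This proves the second claim.

For the first claim, let $\psi$ be the maximizer in (14) for $k=0$. It is unique, and $|\psi|$ is also a maximizer, so $\psi\ge0$. Since $\psi$ is real, $Q(\chi_k\psi)=Q(\psi)+4\pi^2k^2\lambda\int\psi^2$. Taking $f=\chi_k\psi$ in (14) gives

$$\mu_0-\mu_k\le\lambda a_k\,E\int\psi^2.$$

It remains to bound $E\int\psi^2$. Testing the Euler equation of $\psi$ against $\psi^2\in\mathcal H_K$ gives

$$\int\psi^2=\frac1n\sum_i\psi(x_i)^3+\lambda\int\psi^3+2\lambda\int\psi\,\psi'^2\ge\frac89\,Q(\psi^{3/2}).$$

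Apply (15) to $\psi^{3/2}$, and then use Hölder's inequality:

$$\int\psi^2\le\sum_id_i(n+d_i/\lambda)^{2/3}Q_i(\psi^{3/2})^{2/3}\le\Big(\sum_id_i^3(n+d_i/\lambda)^2\Big)^{1/3}\Big(\frac98\int\psi^2\Big)^{2/3}.$$

Hence $\int\psi^2\le2\sum_id_i^3(n+d_i/\lambda)^2$, and

$$E\int\psi^2\le4\Big(6+\frac{120}{(n^2\lambda)^2}\Big)\le C.\qquad\square$$

## References

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7:331–368, 2007.

M. Dereziński, B. Bartan, M. Pilanci and M. W. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*, 2020.

M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*, 2019.

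L. H. Dicker, D. P. Foster and D. Hsu. Kernel ridge vs. principal component regression: Minimax bounds and the qualification of regularization operators. *Electron. J. Stat.*, 11:1022–1047, 2017.

E. Dobriban and Y. Sheng. Distributed linear regression by averaging. *Ann. Statist.*, 49:918–943, 2021.

H. W. Engl, M. Hanke and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

M. Filoche and S. Mayboroda. Universal mechanism for Anderson and weak localization. *Proc. Natl. Acad. Sci. USA*, 109:14761–14766, 2012.

Z.-C. Guo, L. Shi and Q. Wu. Learning theory of distributed regression with bias corrected regularization kernel network. *J. Mach. Learn. Res.*, 18, 2017.

Y. Li, H. Zhang and Q. Lin. On the saturation effect of kernel ridge regression. *ICLR*, 2023.

J. Lin and V. Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *J. Mach. Learn. Res.*, 21, 2020.

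S.-B. Lin, X. Guo and D.-X. Zhou. Distributed learning with regularized least squares. *J. Mach. Learn. Res.*, 18(92):1–31, 2017.

S.-B. Lin, Y. Lei and D.-X. Zhou. Boosted kernel ridge regression: Optimal learning rates and early stopping. *J. Mach. Learn. Res.*, 20, 2019.

S.-B. Lin, D. Wang and D.-X. Zhou. Distributed kernel ridge regression with communications. *J. Mach. Learn. Res.*, 21(93):1–38, 2020.

Y. Liu, J. Liu and S. Wang. Effective distributed learning with random features: Improved bounds and algorithms. *ICLR*, 2021.

J.-Y. Meng, Y. Mao and Z.-C. Guo. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712, 2026.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 127:111–119, 2017.

I. F. Pinelis and A. I. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*, 30:143–148, 1986.

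O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Z. Shang and G. Cheng. Computational limits of a distributed algorithm for smoothing spline. *J. Mach. Learn. Res.*, 18, 2017.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Wang, A. Gittens and M. W. Mahoney. Sketched ridge regression: Optimization perspective, statistical perspective, and model averaging. *J. Mach. Learn. Res.*, 2018. arXiv:1702.04837.

S. Wang, F. Roosta-Khorasani, P. Xu and M. W. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. *NeurIPS*, 2018.

R. Yin, Y. Liu and D. Meng. Distributed randomized sketching kernel learning. *AAAI*, 2022.

R. Yin, Y. Liu, W. Wang and D. Meng. Distributed Nyström kernel learning with communications. *ICML*, 2021.

F. Zhang and M. Pilanci. Optimal shrinkage for distributed second-order optimization. *ICML*, 2023.

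Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.*, 16:3299–3340, 2015.
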